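# Oversmoothing or Gradient Explosion: A Sharp Depth Law for Graph Neural Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic oversmoothing theorems for graph neural networks (GNNs) require small weights. The standard condition is $s\lambda<1$, where $s$ bounds the Lipschitz constant of a layer and $\lambda$ is the second largest eigenvalue modulus of the aggregation matrix. This leaves open whether larger, well-chosen weights can prevent oversmoothing while keeping the gradients stable. We prove that they cannot, in smooth mean-aggregation or attention networks without residual connections. If the layer-to-layer Jacobians are at most $K$ between an input and its mean, then representations and gradients oversmooth after $O(K^2\log K)$ layers. For mean aggregation we determine the exact trade-off. On every graph with $0<\lambda<1$ and for every $s>1/\lambda$, the largest depth attainable without oversmoothing is
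$$\Theta\big(K^{\,2-\log(1/\lambda)/\log s}\,\log K\big).$$
Smoothness is needed: we give a ReLU network that avoids both failures at every depth. However, arbitrarily small noise in the biases restores the dichotomy for ReLU networks with any bounded weights.

## 1 Introduction

Deep GNNs can fail in the forward pass, where node representations become indistinguishable. Park & Kim (2024) observed that they can also fail in the backward pass, where node gradients either become indistinguishable or blow up. Their analysis gives upper bounds for linear networks, and their remedy combines residual connections with a Lipschitz bound on each layer. It raises a basic question: is a change of architecture necessary, or could the right weights avoid oversmoothing and exploding gradients together?

Existing theory does not decide this. Oono & Suzuki (2020) prove oversmoothing when $s\lambda<1$. On a graph with $\lambda$ close to one, this excludes nearly every weight matrix of norm above one, and larger weights can indeed undo the smoothing (Cong et al., 2021; Epping et al., 2024). Large weights need not produce large gradients, because a product of Jacobians can be exponentially smaller than the product of their norms. So the regime $s\lambda>1$ might contain well-behaved networks of any depth.

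In this work, we show that it contains no such smooth networks, and we find how close one can get. We first prove a non-linear oversmoothing inequality in which the actual back-propagation Jacobians replace the product of layer norms. It implies that, for arbitrary weights, stable gradients force both representations and gradients to oversmooth (Theorem 1). We then construct networks that match the resulting depth bound up to a constant factor on every graph (Theorem 2). The gradient growth needed to avoid oversmoothing turns out to be polynomial in depth, with an explicit exponent between $1/2$ and $1$. Finally, we show that ReLU networks can escape, but only with finely tuned biases (Theorems 3 and 4).

## 2 Related Work

The deterministic oversmoothing theorems known to us constrain the weights directly. Oono & Suzuki (2020) and Cai & Wang (2020) assume $s\lambda<1$. Wu et al. (2023) cover attention, assuming that products of the entrywise absolute values of the weight matrices stay bounded. Arroyo et al. (2025) connect feature collapse with vanishing gradients for contractive layers. Keriven (2025) extends gradient oversmoothing to smooth activations and shows that the gradient then depends mainly on the average output error. His conditions are at least as strong as $s\lambda<1$. Park et al. (2025) argue that collapse to zero is often mistaken for oversmoothing. Our results allow any $s$, as well as biases and layer normalization, so the features need not shrink.

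More is known for random weights. Epping et al. (2024) find that infinitely wide random GCNs avoid oversmoothing in a chaotic phase. This is the closest precedent for our dichotomy. Chen et al. (2025) compute oversmoothing rates for linear networks with independent layers. Neither setting covers trained weights.

Our proof draws on three ideas from dynamical systems. Decomposing deviations from a synchronized state into graph eigenmodes is the master stability method of Pecora & Carroll (1998), which Zhu et al. (2026) apply to GNNs. That method is local. Passing from local to global stability when nearby trajectories stay close is familiar for weakly contracting systems (Jafarpour et al., 2022). For interval diffeomorphisms, non-trivial dynamics is known to force derivative growth, which may be only polynomial (Polterovich & Sodin, 2004). All proofs below are self-contained.

## 3 Preliminary

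### 3.1 Graphs and similarity measure

Let $\tilde A$ be a symmetric non-negative $N\times N$ matrix whose degree matrix $D$ has $D_{ii}\ge1$, such as $\tilde A=A+I$. We use the mean aggregation $P=D^{-1}\tilde A$. Signals $X\in\mathbb R^{N\times d}$ carry the norm
$$\|X\|^2=\sum_i D_{ii}|X_i|^2,$$
for which $P$ is self-adjoint and $\max_i|X_i|\le\|X\|$. Operator norms and adjoints refer to this norm.

A signal is *constant* if all its rows are equal. Let $\bar X$ be the orthogonal projection of $X$ onto the constant signals, and set
$$QX=X-\bar X,\qquad \mu(X)=\|QX\|.$$
This is the degree-weighted form of the similarity measure used by Wu et al. (2023) and Park & Kim (2024). We put $\lambda=\|PQ\|$ and assume $0<\lambda<1$. The upper bound holds on every connected non-bipartite graph.

### 3.2 Averaging layers

A network is a sequence $X^{(\ell+1)}=F_\ell(X^{(\ell)})$, $0\le\ell<L$, with $X^{(0)}=X$. Each $F_\ell$ is locally Lipschitz and has a Jacobian $J_\ell$ that satisfies the chain rule almost everywhere along every Lipschitz curve. Back-propagation through ReLU and LeakyReLU has this property, since a Lipschitz function has zero derivative almost everywhere on its zero set. We take $\mathrm{ReLU}'(0)=0$.

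**Definition 1.** A layer $F$ is *$\beta$-averaging*, for $\beta>0$, if the following hold for every constant signal $Y$:

1. $F(Y)$ is constant, and $J(Y)H=PHM$ for some matrix $M=M(Y)$ and all $H$.
2. $\|J(X)-J(Y)\|\le\beta\|X-Y\|$ for all $X$.

Call a node-wise map $\phi$ *$(s,\beta)$-smooth* if $\|D\phi\|\le s$ and $D\phi$ is $\beta$-Lipschitz. Examples are $x\mapsto\sigma(xW+b)$ with $\sigma$ equal to tanh, GELU, SiLU or softplus, layer normalization with a positive stabilizing constant, and compositions of these. Any finite bound on the weights gives some finite $s$ and $\beta$.

**Lemma 1.** Let $\phi$ be $(s,\beta)$-smooth and act row by row.

(a) The convolutional layer $\phi(PX)$ is $\beta$-averaging, and $\|J\|\le s$.

(b) Let $P(X)$ be row-stochastic with $P(X)_{ij}\propto\tilde A_{ij}e^{g(X_i,X_j)}$, where both partial gradients of the score $g$ have norm at most $b$. This includes GAT (Veličković et al., 2018). Then $\phi(P(X)X)$ is $\beta'$-averaging with $\beta'=(\beta+8bs)\sqrt{\operatorname{tr}D}$.

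We write $\mathcal N(s,\beta)$ for the networks, of any width and depth, whose layers are as in (a). Such layers satisfy $\mu(F(X))\le s\lambda\,\mu(X)$, which is the Oono–Suzuki bound.

### 3.3 Gradient gain

Let
$$J_{\ell,\ell'}=J_{\ell'-1}(X^{(\ell'-1)})\cdots J_\ell(X^{(\ell)})$$
be the Jacobian from layer $\ell$ to layer $\ell'$, with $J_{\ell,\ell}=I$. For a loss $\mathcal L$ of the output, the gradient in our inner product is
$$G^{(\ell)}=D^{-1}\frac{\partial\mathcal L}{\partial X^{(\ell)}}=J_{\ell,L}^*\,G^{(L)}.$$

We measure Jacobians on the segment $X(t)=\bar X+tQX$, $0\le t\le1$, which joins the input to its mean. Let $a_n$ be the supremum of $\|J_{\ell,\ell+n}\|$ over all $\ell$ and all inputs $X(t)$. The *gradient gain* at $X$ is $\max_n a_n$, and *gradient explosion* means that the gain diverges with depth.

## 4 Oversmoothing and Gradient Explosion

### 4.1 Stable gradients force oversmoothing

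The Oono–Suzuki bound pays a factor $s$ at each layer. The next lemma pays only the norm of the actual Jacobian, at the cost of a quadratic remainder.

**Lemma 2.** In a network of $\beta$-averaging layers, let $e_\ell=\mu(X^{(\ell)})$. For all $\ell\le\ell'$,
$$e_{\ell'}\le\lambda^{\ell'-\ell}\|J_{\ell,\ell'}\|\,e_\ell+2\beta\sum_{j=\ell}^{\ell'-1}\lambda^{\ell'-1-j}\|J_{j+1,\ell'}\|\,e_j^2 .$$

Lemma 2 is useful only for nearly constant signals. However, the input $X(0)$ is constant, and bounded gain keeps the trajectories of nearby inputs close. Oversmoothing therefore spreads along the segment until it reaches $X(1)=X$.

**Theorem 1 (Oversmoothing or gradient explosion).** Consider any network of $\beta$-averaging layers and any input $X$. Let $K\ge\max_na_n$ and $S\ge\sum_n\lambda^na_n$. The choice $S=K/(1-\lambda)$ is always valid. Define
$$m=\Big\lceil\frac{\log 4K}{\log(1/\lambda)}\Big\rceil,\qquad L_0=m\Big(\big\lceil16\beta KS\,\mu(X)\big\rceil+\Big\lceil\log_2\frac{K^2}{\lambda(1-\lambda)}\Big\rceil\Big).$$
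If $L\ge L_0$, then for $L_0\le\ell\le L$,
$$\mu(X^{(\ell)})\le\frac{1-\lambda}{4\beta K}\,\lambda^{\ell-L_0},\tag{1}$$
$$\mu(G^{(\ell)})\le2K\big(\lambda^{L-\ell}+\lambda^{\ell-L_0}\big)\|G^{(L)}\|.\tag{2}$$
Moreover, for every $0\le\ell\le(L+L_0)/2$,
$$\big\|G^{(\ell)}-J_{\ell,L}^*\bar G^{(L)}\big\|\le4K^2\lambda^{\lfloor(L-L_0)/2\rfloor}\|G^{(L)}\|.\tag{3}$$

Inequality (1) is representation oversmoothing, and (2) is gradient oversmoothing in the middle layers. By (3), the first half of the network receives essentially only the average of the output errors. It cannot tell which node made which error.

For fixed $\beta$, $\lambda$ and $\mu(X)$, we have $L_0=O(K^2\log K)$, with no further dependence on the weights, the width or the graph. In particular, the output oversmooths whenever the gain is $o(\sqrt{L/\log L})$.

> In a deep smooth network of averaging layers, either the gradients explode, or both the representations and the gradients oversmooth.

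### 4.2 The sharp depth law

Fix $s>1/\lambda$, and put
$$\alpha=\frac{\log(s\lambda)}{\log s}\in(0,1).$$
Let $L^*(K)$ be the largest depth of a network in $\mathcal N(s,\beta)$ that has an input $X$ with gain at most $K$ and $\mu(X)\le1\le\mu(X^{(L)})$.

**Theorem 2 (Sharp depth law).** For every graph with $0<\lambda<1$, every $s>1/\lambda$ and every $\beta>0$, there are $c,C>0$ such that, for all large $K$,
$$c\,K^{1+\alpha}\log K\le L^*(K)\le C\,K^{1+\alpha}\log K .$$
The lower bound is attained by networks of width two whose gain is at most $K$ at every input.

Equivalently, the least gain that lets a network of depth at least $L$ avoid oversmoothing is
$$\Theta\Big((L/\log L)^{\log s/\log(\lambda s^2)}\Big).$$
The exponent decreases from $1$ at the Oono–Suzuki threshold to $1/2$ as $s\to\infty$. The law is the same whether the gain is measured on one segment or over all inputs.

A linear network needs gain at least $\lambda^{-L}$ for the same task, by Lemma 2 with $\beta\to0$. Thus non-linearity reduces the cost from exponential to polynomial.

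The construction uses two channels. The first stores a number shared by all nodes, amplified to a range of size $K$. The second stores an eigenvector at amplitude $K^{-\alpha}$ and restores it by rounding once every $\Theta(\log K)$ layers. Repeated rounding would create huge gradients at borderline inputs. To prevent this, a gate erases the second channel whenever the shared number lies below a threshold. The threshold advances by about $K^{-\alpha}$ per round, which allows about $K^{1+\alpha}$ rounds.

## 5 Analysis on the Assumptions

### 5.1 Where must the gradients be measured?

Measuring them only at $X$ is not enough. Appendix A.4 gives a smooth rounding map $\psi$ and an eigenvector $v$ such that the layer $\psi(Pz/\lambda)$ preserves $\{v,-v\}$ and has zero Jacobian there.

The norm of the gradient also cannot be replaced by its similarity $\mu$, whose divergence Park & Kim (2024) call gradient expansion. The linear layer $PX/\lambda$ preserves $\mu(v)$, and only the mean of its gradient explodes.

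On the other hand, the explosion is visible on average over the segment. Let $K(t)=\max_{\ell\le\ell'}\|J_{\ell,\ell'}\|$ at the input $X(t)$.

**Proposition 1.** For $s>1/\lambda$ there is $c>0$ such that every network in $\mathcal N(s,\beta)$ with $\mu(X)\le1\le\mu(X^{(L)})$ satisfies $\int_0^1K(t)^2\,dt\ge cL^c$.

### 5.2 Can ReLU networks escape?

ReLU layers need not satisfy Definition 1, and the dichotomy can fail for them.

**Theorem 3 (An exceptional ReLU network).** Let $0<\lambda<1$ and $P=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}$. There is $W\in\mathbb R^{6\times6}$ such that the layer $\mathrm{ReLU}(PXW)$ has a non-constant fixed point, and the gain of its iterates is bounded uniformly over all depths and inputs.

This example keeps the trajectories of constant signals exactly on the kinks of the activation. Noise in the biases rules out every such example.

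**Theorem 4 (ReLU networks with generic biases).** Let
$$X^{(\ell+1)}=\sigma(PX^{(\ell)}W^{(\ell)}+\mathbf 1b^{(\ell)}),$$
where $\sigma$ is ReLU or LeakyReLU with slope in $[0,1]$. Let the $d\times d$ weights be arbitrary and fixed, with $\|W^{(\ell)}\|_2\le s$ and $s\ge1$. Let all bias entries be independent, with densities at most $\rho$. There is $c=c(s,\lambda)>0$ such that, for every input $X$ and all large $L$, with probability at least $1-e^{-\sqrt L}$,
$$\text{the gain at }X\text{ exceeds }L^c\qquad\text{or}\qquad\mu(X^{(L)})<e^{-\sqrt L}.$$

The theorem applies, for instance, to trained biases perturbed by uniform noise of any fixed positive size.

## 6 Effectiveness of Residual Connections

Consider the residual layer $X+\sigma(PXW)$, with $\sigma$ smooth and 1-Lipschitz. Apply the normalization of Park & Kim (2024) with $\|W\|_F=1/L$. The gain is then at most $(1+1/L)^L\le e$. Since $\mu(\sigma(PXW))\le(\lambda/L)\mu(X)$, we also have
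$$\mu(X^{(L)})\ge(1-\lambda/L)^L\mu(X)\ge(1-\lambda)\mu(X).$$
This elementary bound and Theorem 1 separate the two architectures.

> Residual connections with Lipschitz normalization avoid both failures at every depth. Smooth averaging networks cannot, for any bounded choice of weights, attention scores or layer normalization.

## 7 Conclusion

We showed that stable gradients force oversmoothing in smooth non-residual GNNs, with no smallness condition on the weights. For mean aggregation, we determined the largest attainable depth up to a constant factor throughout the regime $s\lambda>1$. ReLU networks obey a polynomial dichotomy for generic biases, although exceptions exist.

**Limitation.** The gain involves all pairs of layers and a segment of inputs, so it can exceed the gradients seen in a training run. The results concern large depth, and we report no experiments. The extremal networks use specially designed smooth maps, so a particular activation may allow less depth. We do not cover batch normalization, or the symmetric aggregation $D^{-1/2}\tilde AD^{-1/2}$ on irregular graphs. The exponents in Proposition 1 and Theorem 4 are not claimed to be sharp.

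## A Missing Proofs in Sections 3 and 4

### A.1 Proof of Lemma 1

Write $|X|_\infty=\max_i|X_i|$, and let $Y$ be constant with rows $y$.

(a) We have $(J(X)H)_i=D\phi((PX)_i)(PH)_i$. This gives condition 1 and $\|J\|\le s$. Condition 2 follows from $|(PX)_i-y|\le|X-Y|_\infty\le\|X-Y\|$.

(b) Let a dot denote the derivative in direction $H$. Then
$$\dot P_{ij}=P(X)_{ij}\Big(\dot g_{ij}-\sum_kP(X)_{ik}\dot g_{ik}\Big),\qquad|\dot g_{ij}|\le2b|H|_\infty.$$
Each row of $\dot P$ therefore has sum zero and $\ell^1$ norm at most $4b|H|_\infty$. Since $P(Y)=P$, integrating from $Y$ to $X$ shows that the rows of $P(X)-P$ have $\ell^1$ norm at most $4b|X-Y|_\infty$. The derivative of $P(X)X$ equals
$$PH+(P(X)-P)H+\dot P\,(X-Y).$$
At $X=Y$ this is $PH$, which gives condition 1. Every row of $P(X)X$ lies within $|X-Y|_\infty$ of $y$, so
$$|(J(X)-J(Y))H|_\infty\le(\beta+8bs)\,|X-Y|_\infty|H|_\infty.$$
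Condition 2 follows from $|\cdot|_\infty\le\|\cdot\|\le\sqrt{\operatorname{tr}D}\,|\cdot|_\infty$. ∎

### A.2 Proof of Lemma 2

Let $v_0,\dots,v_{N-1}$ be an orthonormal eigenbasis of $P$, with $v_0$ constant and $Pv_r=\lambda_rv_r$. A mean-zero signal has the form $E=\sum_{r\ge1}v_r\xi_r$ with row vectors $\xi_r$. Associate to it the tuple of constant signals
$$T(E)=(v_0\xi_r)_{r\ge1}.$$
The map $T$ is a linear isometry into the direct sum of $N-1$ signal spaces. Let $\Lambda$ multiply the $r$-th component of a tuple by $\lambda_r$, and let Jacobians act on tuples componentwise. Then $\|\Lambda\|=\lambda$, and $\Lambda$ commutes with every Jacobian.

Write $E_j=QX^{(j)}$, $J_j=J_j(X^{(j)})$ and $\bar J_j=J_j(\bar X^{(j)})$, so that $\bar J_jH=PHM_j$. Integrating the Jacobian from $\bar X^{(j)}$ to $X^{(j)}$ and applying $Q$ gives
$$E_{j+1}=PE_jM_j+R_j,\qquad\|R_j\|\le\beta e_j^2/2.$$
Since $\bar J_j(v_0\xi)=v_0\xi M_j$, we have $T(PE_jM_j)=\Lambda\bar J_jT(E_j)$. Also $\|J_j-\bar J_j\|\le\beta e_j$. Hence
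$$T(E_{j+1})=\Lambda J_jT(E_j)+R_j',\qquad\|R_j'\|\le2\beta e_j^2.$$
Unrolling this recursion yields
$$T(E_{\ell'})=\Lambda^{\ell'-\ell}J_{\ell,\ell'}T(E_\ell)+\sum_{j=\ell}^{\ell'-1}\Lambda^{\ell'-1-j}J_{j+1,\ell'}R_j'.$$
Taking norms proves the lemma. ∎

### A.3 Proof of Theorem 1

All layer indices below are at most $L$. Let $e_\ell(t)$ be $\mu(X^{(\ell)})$ for the input $X(t)$, and put $\varepsilon=1/(8\beta S)$. Inequality (1) is trivial when $\mu(X)=0$, so assume $\mu(X)>0$ in Steps 1–3.

**Step 1: halving.** For fixed $t$ and $\delta\le\varepsilon$,
$$e_\ell(t)\le\delta\ \text{ for all }\ell\ge\ell_1\quad\Longrightarrow\quad e_\ell(t)\le\delta/2\ \text{ for all }\ell\ge\ell_1+m.\tag{4}$$
Indeed, Lemma 2 from layer $\ell-m$ to layer $\ell$ gives $e_\ell(t)\le\lambda^mK\delta+2\beta S\delta^2\le\delta/4+\delta/4$.

**Step 2: moving along the segment.** We have $e_\ell(0)=0$, and $e_\ell(\cdot)$ is $K\mu(X)$-Lipschitz by the chain rule. Put $n=\lceil16\beta KS\mu(X)\rceil$, so that $K\mu(X)/n\le\varepsilon/2$. We claim that, for $0\le j\le n$,
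$$e_\ell(j/n)\le\varepsilon/2\quad\text{for all }\ell\ge jm.$$
This holds for $j=0$. If it holds for $j$, then $e_\ell((j+1)/n)\le\varepsilon$ for all $\ell\ge jm$, and (4) gives the claim for $j+1$.

From now on take $t=1$. Applying (4) another $\lceil\log_2(K^2/(\lambda(1-\lambda)))\rceil$ times, and using $S\ge1$, gives
$$e_{L_0}\le\delta_0:=\frac{\lambda(1-\lambda)}{8\beta K^2}.$$

**Step 3: the rate.** We show by induction that $e_{L_0+p}\le2K\delta_0\lambda^p$. By Lemma 2 and the induction hypothesis,
$$e_{L_0+p}\le K\delta_0\lambda^p+8\beta K^3\delta_0^2\sum_{q=0}^{p-1}\lambda^{p-1+q}\le2K\delta_0\lambda^p.$$
This proves (1).

**Step 4: the backward pass.** Let $L_0\le\ell\le\ell'$ and $\bar J_{\ell,\ell'}=\bar J_{\ell'-1}\cdots\bar J_\ell$. This operator has the form $H\mapsto P^{\ell'-\ell}HM$. It therefore commutes with $Q$ and satisfies $\|\bar J_{\ell,\ell'}Q\|=\lambda^{\ell'-\ell}\|\bar J_{\ell,\ell'}\|$. Telescoping gives
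$$J_{\ell,\ell'}-\bar J_{\ell,\ell'}=\sum_{j=\ell}^{\ell'-1}J_{j+1,\ell'}(J_j-\bar J_j)\bar J_{\ell,j}.$$
By (1), $\sum_{j\ge\ell}K\beta e_j\le\lambda^{\ell-L_0}/4$. So for $\ell'>\ell$,
$$\|J_{\ell,\ell'}-\bar J_{\ell,\ell'}\|\le\tfrac14\lambda^{\ell-L_0}\max_{\ell\le j<\ell'}\|\bar J_{\ell,j}\|.$$
Induction on $\ell'$ now gives $\|\bar J_{\ell,\ell'}\|\le2K$. Consequently,
$$\max\big(\|J_{\ell,L}Q\|,\|QJ_{\ell,L}\|\big)\le2K\big(\lambda^{L-\ell}+\lambda^{\ell-L_0}\big).\tag{5}$$
Since $QG^{(\ell)}=(J_{\ell,L}Q)^*G^{(L)}$, this proves (2).

For (3), let $\ell_*=\lfloor(L+L_0)/2\rfloor$ and take any $\ell\le\ell_*$. The left side of (3) is $\|(QJ_{\ell,L})^*G^{(L)}\|$, and $\|QJ_{\ell,L}\|\le K\|QJ_{\ell_*,L}\|$. Apply (5) at $\ell_*$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** We have $a_n\le\min(s^n,K)$. Splitting the sum at $n=\log K/\log s$ gives
$$\sum_n\lambda^na_n\le S:=\Big(\frac{s\lambda}{s\lambda-1}+\frac1{1-\lambda}\Big)K^\alpha.\tag{6}$$
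Hence $L_0=O(K^{1+\alpha}\log K)$. If $L\ge L_0$ and $K>1/(4\beta)$, then (1) gives $\mu(X^{(L)})<1$. So $L^*(K)\le CK^{1+\alpha}\log K$.

**Lower bound: notation.** Constants $C,c$ depend only on the graph, $s$ and $\beta$. The mean of $y\in\mathbb R^N$ is $\bar y=\sum_i\pi_iy_i$, where $\pi_i=D_{ii}/\operatorname{tr}D$. It is preserved by $P$.

Let $U=P/\lambda$, and choose a mean-zero unit vector $v$ with $Uv=\pm v$. Put
$$V=\{\pm v_i:1\le i\le N\},\qquad\Omega=\{w:U^nw\in V^N\text{ for all }n\ge0\}.$$
Then $\pm v\in\Omega$ and $U\Omega\subseteq\Omega$. Every $w\in\Omega$ has mean zero, because the mean $\lambda^{-n}\bar w$ of $U^nw$ stays bounded.

Since $V$ is finite, we can fix $\zeta>0$ with two properties:

- Distinct points of $V$ are more than $4\zeta$ apart.
- If $w,w'\in V^N$ and $|Uw-w'|_\infty\le\zeta(1+1/\lambda)$, then $Uw=w'$.

We also fix three smooth functions on $\mathbb R$:

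- The rounding map $\psi$ has compact support and equals $u$ on $[u-\zeta,u+\zeta]$ for each $u\in V$.
- The penalty $\omega$ takes values in $[0,1]$, vanishes on $V$, and equals $1$ at distance at least $\zeta$ from $V$.
- The step $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For a large integer $k$, put $\kappa=s^k$ and $\Gamma=(s\lambda)^k=\kappa^\alpha$. The network has channels $(y,z)$. We specify each layer by its node-wise map, which acts after aggregation by $P$.

**Stage 1: testing the input.** Apply the following maps in order:

- $(y,z)\mapsto(0,\ z/\lambda)$, once;
- $(y,z)\mapsto(y-\eta\,\omega(z/\lambda),\ z/\lambda)$, repeated $|V|^N$ times;
- $(y,z)\mapsto(y-\eta\,\omega(z/\lambda),\ \eta\,\psi(z/\lambda))$, once.

Because $s>1/\lambda$, these maps are $(s,\beta)$-smooth for a small fixed $\eta\in(0,1)$. After this stage, $\|y\|\le C_0$ for every input.

Let $\gamma=\eta\min_i\pi_i$, and suppose that $\bar y>-\gamma$ at the end of the stage. Then every penalty was less than $1$, so all $|V|^N+1$ tested vectors were within $\zeta$ of $V^N$. By the choice of $\zeta$, their roundings are consecutive points of an orbit of $U$. Two of them coincide, so the last one lies in $\Omega$. Thus $\bar y>-\gamma$ implies $z\in\eta\Omega$.

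**Stage 2: amplifying the first channel.** Apply $(y,z)\mapsto(sy,z/\lambda)$ for $k$ layers. From now on $\bar y$ denotes the mean after this stage, which later layers preserve. We have
$$\bar y>-\gamma\kappa\quad\Longrightarrow\quad z\in\eta\Omega\ \text{ after Stage 2}.\tag{7}$$

**Stage 3: gated rounds.** Round $j=1,\dots,n$ consists of the gate
$$(y,z)\mapsto\Big(y,\ \frac{A_j}{\Gamma}\,\chi\Big(\frac{y-\theta_j}{\Delta_j}\Big)\,\psi\Big(\frac z{\lambda A_{j-1}}\Big)\Big),$$
followed by $k$ layers $(y,z)\mapsto(y,sz)$.

Let $\varepsilon=B/\Gamma$ for a large constant $B$, and let $n_0=\lfloor\gamma\kappa/(2\varepsilon)\rfloor$. Set $A_0=\eta$ and $A_j=\varepsilon$ for $1\le j\le n_0$. After that, double $A_j$ in each round, and stop at the first $n$ with $A_n\in[1,2)$. Finally, put
$$\tau_j=C_0\kappa\lambda^{jk},\qquad\Delta_j=A_j+\sqrt{\tau_{j-1}},$$
$$\theta_1=-\gamma\kappa+\tau_1,\qquad\theta_{j+1}=\theta_j+\Delta_j+2\tau_j.$$
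The values $y_i$ seen by gate $j$ have undergone at least $jk$ aggregations since Stage 1. Hence $|y_i-\bar y|\le\tau_j$.

For large $k$ we have $\min(\Delta_j,A_{j-1})\ge A_j/2$. The second component of a gate thus has first derivatives at most $C/\Gamma$, and second derivatives at most $C/(\Gamma A_j)\le C/B$, with $C$ independent of $B$. Fixing $B$ large and then taking $k$ large makes every layer $(s,\beta)$-smooth.

**The network does not oversmooth.** For large $k$,
$$\theta_n+\Delta_n\le-\gamma\kappa+n_0\varepsilon+4+C(\sqrt\kappa+\kappa\lambda^k)<0.$$
On the input $(0,v)$ all penalties vanish. Hence $y\equiv0$, and $\chi=1$ in every gate. The output is $(0,\pm A_nv)$, so $\mu(X)=1\le\mu(X^{(L)})$. The depth is at least $kn_0\ge ck\kappa^{1+\alpha}$.

**Open gates see exact patterns.** Fix an arbitrary input. Call gate $j$ *open* if it sees $y_i>\theta_j$ at some node. We claim that at an open gate, the vector of arguments of $\psi$ lies in $\Omega$.

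If gate $1$ is open, then $\bar y>-\gamma\kappa$, and the claim follows from (7). If gate $j+1$ is open, then
$$\bar y>\theta_{j+1}-\tau_{j+1}\ge\theta_j+\Delta_j+\tau_j.$$
So gate $j$ was open, with $\chi=1$ at every node. By induction, it output $A_jw/\Gamma$ for some $w\in\Omega$. The argument of $\psi$ at gate $j+1$ is then $U^{k+1}w\in\Omega$, as claimed.

**The gain.** Inject a perturbation of norm one at any layer, and let $(\dot y,\dot z)$ be its image under the subsequent Jacobians. Stage 1 amplifies it by at most $C$. Afterwards, $\dot y$ is multiplied only by $P$ and by at most $k$ factors of $s$. Thus, at all later layers,
$$\|\dot y\|\le C\kappa,\qquad\|Q\dot y\|\le C\Gamma.$$
Before the perturbation meets its first gate, it passes at most $k$ layers outside Stage 1. Until then, $\|\dot z\|\le C\kappa$.

A gate that is not open outputs $\dot z=0$. At an open gate, $\psi'$ vanishes at every node, so the incoming $\dot z$ is erased. The output is
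$$\dot z_i=\frac{A_j}{\Gamma\Delta_j}\,\chi'\Big(\frac{y_i-\theta_j}{\Delta_j}\Big)\,w_i\,\dot y_i,\qquad w\in\Omega.$$
Its norm is at most $C\kappa/\Gamma$. If $y_i$ and $\dot y_i$ were replaced by their means, its mean would vanish, since $\bar w=0$. Its actual mean therefore has absolute value at most
$$\frac{CA_j}{\Gamma\Delta_j}\Big(\frac{\tau_j\kappa}{\Delta_j}+\Gamma\Big)=C\Big(\frac{A_j\tau_{j-1}}{\Delta_j^2}+\frac{A_j}{\Delta_j}\Big)\le3C.$$
The next $k$ layers multiply the mean by at most $\kappa$ and the mean-zero part by at most $\Gamma$. Hence $\|\dot z\|\le C\kappa$ until the next gate erases it.

The gain is therefore at most $Cs^k$ at every input. Taking the largest $k$ with $Cs^k\le K$ gives depth at least $cK^{1+\alpha}\log K$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Proposition 1

Let $B=\int_0^1K(t)^2dt\ge1$. Put $K=CB^{1/(1-\alpha)}$, take $S$ from (6), and define $m$ and $\varepsilon=1/(8\beta S)$ as in Theorem 1 and its proof. For large $C$ we have $\varepsilon<1$ and $B/K\le\varepsilon/8$.

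Call $t$ *good* if $K(t)\le K$. Implication (4) holds at every good $t$, since it uses only the Jacobians at that input.

Reparametrize the segment by $u(t)=\int_0^tK(t')\,dt'$. Each $e_\ell$ is 1-Lipschitz in $u$, and $u(1)\le\sqrt B$. The points that are not good have $u$-measure at most $B/K\le\varepsilon/8$. We can therefore pick a good point in each of the consecutive full $u$-intervals of length $\varepsilon/4$. Together with the two endpoints, these points have gaps at most $\varepsilon/2$.

The induction in Step 2 of Appendix A.3 then gives $e_\ell(1)\le\varepsilon<1$ for all $\ell\ge4m\sqrt B/\varepsilon$. Thus $L<4m\sqrt B/\varepsilon$, which is bounded by a polynomial in $B$. ∎

### B.2 Proof of Theorem 3

Put $q=(1+\lambda)/2$, $p=(1-\lambda)/2$ and $r=q/p$. With $u=(a+b)/2$ and $w=(a-b)/(2\lambda)$, define
$$h(a,b)=\mathrm{ReLU}(w+u)-2\,\mathrm{ReLU}(w)+\mathrm{ReLU}(w-u)=(|u|-|w|)_+.$$
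Then $h(a,a)=|a|$, and $h(a,b)>0$ exactly when $b\ne0$ and $a/b\in(1/r,r)$. Let
$$g(a,b)=\big(h(a/q,b/p),\ h(a/p,b/q)\big).$$
We can write $g(x)=\mathrm{ReLU}(xW_1)W_2$ with $W_1\in\mathbb R^{2\times6}$ and $W_2\in\mathbb R^{6\times2}$. Take $W=W_2W_1$. The $2\times2$ matrices $Z_\ell=X^{(\ell)}W_2$ satisfy
$$Z_{\ell+1}=g(PZ_\ell),\qquad X^{(\ell+1)}=\mathrm{ReLU}(PZ_\ell W_1).$$

The two components of $g$ are positive on the disjoint sets $a/b\in(1,r^2)$ and $a/b\in(r^{-2},1)$. So each row of $Z_1$ is non-negative and has at most one non-zero entry. A matrix with a zero column is mapped to $0$. Otherwise, up to exchanging the nodes, $Z_1=\operatorname{diag}(a,b)$ with $a,b>0$, and
$$Z_2=\begin{pmatrix}h(a,b)&h(ra,b/r)\\h(a/r,rb)&h(a,b)\end{pmatrix}.$$
The three expressions here are positive on disjoint ranges of $a/b$. Hence $Z_2$ is a multiple of $I$ or has a zero column.

In all cases $Z_3=cI$ with $c\ge0$, up to exchanging the nodes, and this is a fixed point. In particular, $\mathrm{ReLU}(PW_1)$ is a fixed point of the layer. It is non-constant because its product with $W_2$ is $I$.

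Let $J_*$ be the Jacobian of the $Z$-recursion at $cI$. If $c=0$, then $J_*=0$. Suppose $c>0$.

- The three pre-activations of each off-diagonal output have the same strict sign, so $J_*$ maps into the diagonal matrices.
- On diagonal matrices, the two diagonal outputs have identical pre-activations, so $J_*$ maps diagonal matrices to multiples of $I$.
- Perturbing along $I$ leaves $w=0$ in both diagonal outputs, so $J_*I=I$.

Thus $J_*^3=J_*^2$. Every Jacobian of the network is a product of a power of $J_*$ and at most five other bounded factors. ∎

### B.3 Proof of Theorem 4

Assume $R=\mu(X)>0$, since otherwise the claim is trivial. Fix $K\ge1$, take $m$ as in Theorem 1, and put
$$\delta=\min\Big(R,\ \frac1{8\rho dms^{2m}}\Big).$$
Let $f_j(t)=\mu(X^{(jm)})$ for the input $X(t)$. Let $\mathcal E_j$ be the event that the first $jm$ layers have gain at most $K$. These events are decreasing in $j$. On $\mathcal E_j$, the function $f_j$ is $KR$-Lipschitz, and $f_j(0)=0$.

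**One block of layers.** Fix $t$, condition on the first $jm$ layers, and write $f=f_j(t)$. Each layer multiplies $\mu$ by at most $s$. During the next $m$ layers, each pre-activation therefore differs from its mean over the nodes by at most $s^mf$. This mean includes a fresh bias of density at most $\rho$. So, except with probability $2\rho dms^mf$, every neuron in the block has the same strict sign at all nodes.

In that case, the Jacobian of the block is $H\mapsto P^mHM$ for some $M$, and $QX^{((j+1)m)}=P^m(QX^{(jm)})M$. On $\mathcal E_{j+1}$ we have $\|M\|\le K$, and so $f_{j+1}(t)\le f/4$. In all cases $f_{j+1}(t)\le s^mf$. Hence, if $f\le\delta$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_{j+1}}f_{j+1}(t)\,\big|\,\text{first }jm\text{ layers}\big]\le f/4+2\rho dms^{2m}f^2\le f/2.\tag{8}$$

**A potential.** Define
$$I_j=\mathbf 1_{\mathcal E_j}\int_0^1\min(f_j(t),\delta)\,dt\le\delta.$$
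On $\mathcal E_j$, we claim that
$$\int_0^1f_j\,\mathbf 1_{\{f_j\le\delta\}}\,dt\ge\frac{\delta}{2KR}\,I_j.\tag{9}$$
If $f_j\le\delta$ everywhere, the left side equals $I_j$, and $\delta\le KR$. Otherwise, consider the interval of length $\delta/(KR)$ ending at the first point where $f_j=\delta$. By the Lipschitz bound, it lies in $[0,1]$ and contributes at least $\delta^2/(2KR)$. This proves (9).

Combining (8) and (9) gives $\mathbb EI_{j+1}\le(1-\delta/(4KR))\,\mathbb EI_j$.

Now take $j=\lfloor L/m\rfloor$ and $0<\eta\le\delta$. If the gain is at most $K$ and $\mu(X^{(L)})\ge s^m\eta$, then $f_j(1)\ge\eta$. The Lipschitz bound then gives $I_j\ge\eta^2/(2KR)$. By Markov's inequality,
$$\Pr\big[\text{gain}\le K,\ \mu(X^{(L)})\ge s^m\eta\big]\le\frac{2KR\delta}{\eta^2}\exp\Big(-\frac{\delta\lfloor L/m\rfloor}{4KR}\Big).$$

Finally, put $\nu=\log s/\log(1/\lambda)$, $c=1/(3+6\nu)$, $K=L^c$ and $\eta=s^{-m}e^{-\sqrt L}$. Then $m=O(\log L)$ and $s^m=O(K^\nu)$, and $\eta\le\delta$ for large $L$. The exponential factor is $\exp(-\Omega(L^{2/3}/\log^2L))$, while the prefactor is $L^{O(1)}e^{2\sqrt L}$. Their product is at most $e^{-\sqrt L}$ for large $L$. ∎
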